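\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Separating Gaussian Outliers from a Change\\ under an Unknown Convex Monitor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor flags a data window when the window's summary falls in a convex set. An analyst who receives only $N$ flagged windows must decide whether they are outliers of the nominal law or evidence of a change in mean. We treat $d$-dimensional Gaussian summaries with known covariance, when the convex set is fixed but unknown and its false alarms may be arbitrarily rare. We first prove a sharp, dimension-free inequality that bounds the bias of any convex selection by the variance that the selection removes. It yields a linear-time test that is valid for all convex monitors at once, and we prove a matching converse. Let the false alarm level be $e^{-L}\le0.01$, let $CL\le N\le d/C$, and suppose that the monitor seldom misses a changed window. Then the smallest detectable squared change is, up to absolute constants,
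\[
d\sqrt L/N^{3/2}+d^{3/4}\sqrt L/N+\sqrt d\,L/N.
\]
Thus a unit change takes order $d^{3/4}$ windows at a fixed level, against $\sqrt d$ without selection. The same formula governs detection delay under a local false alarm constraint. If the monitor misses a small fraction $\eta\ge d^{-1/4}$ of changed windows, the smallest change detectable from polynomially many windows is $\eta d^{1/4}$, up to logarithmic factors.
\end{abstract}

\section{Introduction}
Unusual stretches of data usually reach an analyst because something has already marked them as unusual. Their distance from the norm then proves little, since a long record of nominal data contains such stretches too. Sargun and Koksal \cite{sargun} proposed a remedy. A chance deviation into a convex alarm region takes a predictable form, the information projection of the nominal law onto that region \cite{csiszar}, and a change need not take this form. Their information projection test (IPT) therefore dismisses alarms that lie close to the projection.

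Computing the projection requires the alarm region. So do selective inference \cite{fithian} and likelihood methods for truncated samples \cite{dgtz}. Often the region is unavailable, because the screening was done by an upstream device or by another party. This raises the question behind \cite{sargun} in a stronger form. Do outliers have a signature that is common to \emph{all} convex monitors, and how much data is needed to see it? We answer both parts for Gaussian data.

Earlier work on unknown selection limits how much is discarded. The mean of a Gaussian truncated to an unknown convex set of constant probability can be estimated to constant accuracy from $d^{O(\sqrt d)}$ samples \cite{ktz,lmz}. Polynomial bounds are known for special sets such as halfspaces \cite{lmz,liu}. Mean testing under arbitrary truncation has been studied when only a small mass is removed under both hypotheses \cite{cgwy,wog}. None of these results covers the false alarms of a general convex monitor, which are rare by design. The closest testing result is \cite{dns}: with the mean known, $\Theta(d)$ samples are needed and suffice to detect a convex truncation that removes a constant mass.

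Our contributions are the following.
\begin{itemize}
\item If conditioning $\cN(\mu,I)$ on a convex set moves the mean by $v$ and leaves covariance $\Sigma$, we prove that $vv^\top\preceq\tr(I-\Sigma)\,(\Sigma^{-1}-I)$. The constant is sharp, and neither the dimension nor the probability of the set appears (Theorem~\ref{thm:ineq}).
\item We derive a linear-time test whose false alarm guarantee holds for every convex monitor (Theorem~\ref{thm:test}).
\item We show that no test detects changes smaller by more than a constant factor. This holds jointly in $d$, $N$ and the level $\alpha\le0.01$, for $C\log(1/\alpha)\le N\le d/C$ and monitors that seldom miss a changed window (Theorem~\ref{thm:converse} and Corollary~\ref{cor:rate}). The result carries over to transient and quickest detection under a local false alarm constraint (Corollary~\ref{cor:seq}).
\item For monitors that miss a small fraction $\eta\ge d^{-1/4}$ of changed windows, we find the detection floor for polynomial sample sizes up to logarithmic factors (Theorem~\ref{thm:floor}).
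\end{itemize}

\section{Model and Problem Statement}
A window consists of $n$ independent Gaussian observations in $\R^d$, $d\ge2$, with known covariance and known pre-change mean. After centering and whitening, their normalized sum $X$ has law $\gamma_\mu=\cN(\mu,I)$. Before the change $\mu=0$. After it $\|\mu\|^2=2nI(f_1\|f_0)$, where $f_0,f_1$ are the laws of one observation and $I(\cdot\|\cdot)$ is the Kullback--Leibler divergence. This model is the usual local limit of the finite alphabet model of \cite{sargun}, with $d$ one less than the alphabet size. Our theorems concern the Gaussian model only.

A \emph{monitor} is a closed convex set $K\subseteq\R^d$ with nonempty interior, for example $\{q\ge c^S\}$ for a continuous quasiconcave $q$ and $c^S<\sup q$. A window is flagged if $X\in K$, so a flagged window has law
\[
\nu_{\mu,K}=\gamma_\mu(\,\cdot\mid K).
\]
The analyst sees independent flagged windows $X_1,X_2,\dots$ and knows neither $K$ nor the number of discarded windows.

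The first problem is composite hypothesis testing. For $\rho>0$ and $0\le\eta\le1/4$, the common law of $X_1,\dots,X_N$ is
\begin{align*}
\mathbf H_0:&\quad \nu_{0,K}\ \text{ for some monitor }K,\\
\mathbf H_1:&\quad \nu_{\mu,K}\ \text{ for some $\mu$ and $K$ with }\|\mu\|\ge\rho,\ \gamma_\mu(K)\ge1-\eta .
\end{align*}
Here $\eta$ bounds the probability that the monitor misses a changed window. There is no lower bound on $\gamma_0(K)$. Let $\rho^*=\rho^*(N,d,\alpha,\eta)$ be the infimum of those $\rho$ for which some test, possibly randomized, has worst case false alarm probability at most $\alpha$ and worst case misdetection probability at most $1/4$.

In the sequential problems, $X_i\sim\nu_{0,K}$ for $i<t_1$ and $X_i\sim\nu_{\mu,K}$ for $i\ge t_1$, with $(\mu,K)$ as in $\mathbf H_1$. Time is counted in flagged windows. An alarm time $t_a$ must satisfy the local false alarm constraint
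\begin{equation}\label{eq:local}
\sup_{k\ge1}P_\infty(k\le t_a<k+n_\alpha)\le\alpha\quad\text{for every monitor }K,
\end{equation}
where $P_\infty$ is the law without a change. The transient problem with deadline $D$ and the quickest detection problem \cite{lorden} have the respective costs
\begin{align*}
\mathrm{MD}_D(t_a)&=\sup_{\mu,K,t_1}P(t_a\ge t_1+D\mid t_a\ge t_1),\\
\mathrm{WADD}(t_a)&=\sup_{\mu,K,t_1}\operatorname*{ess\,sup}E\big((t_a-t_1+1)^+\mid X_1,\dots,X_{t_1-1}\big).
\end{align*}

Throughout, $\alpha\le0.01$ and $L=\log(1/\alpha)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ is equality up to such constants. We set $0\log(1/0)=0$.

\section{Motivation}
A suitable monitor places the mean of the outliers anywhere, so location alone cannot separate the hypotheses. Spread is more promising, since convex conditioning never increases the covariance of a Gaussian \cite{bl}. This qualitative fact is not enough, because in high dimension a monitor can move the mean far while barely affecting the variance in the direction of the move. The next theorem shows that it must then remove much variance elsewhere.

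\begin{theorem}\label{thm:ineq}
Let $K$ be any monitor, and let $m$ and $\Sigma$ be the mean and covariance of $\nu_{\mu,K}$. Put $v=m-\mu$ and $\Delta=\tr(I-\Sigma)$. Then $\Sigma\preceq I$ and
\begin{equation}\label{eq:main}
vv^\top\preceq\Delta\,(\Sigma^{-1}-I).
\end{equation}
In particular,
\begin{equation}\label{eq:scalar}
\|v\|^4\le v^\top(I-\Sigma)v\;\big(\|v\|^2+\Delta\big).
\end{equation}
The right side of \eqref{eq:main} cannot be multiplied by any absolute constant smaller than one.
\end{theorem}

Thus the first two moments of the selected data confine the true mean to an explicit ellipsoid, whatever the monitor.

The theorem is specific to hard selection. Suppose that a window is kept with the log-concave probability $\min\{1,e^{\ip{w}{X}-s}\}$. As $s\to\infty$, the kept nominal windows converge in total variation to $\cN(w,I)$, and separation becomes impossible.

Ehrhard's inequality gives a related moment bound \cite{livshyts}, but it involves $\gamma_\mu(K)$, which the analyst does not observe. Other refinements of the Brascamp--Lieb inequality involve the dimension \cite{nguyen}. Theorem~\ref{thm:ineq} contains one of these as a limit. Let $X$ have density proportional to $e^{\ip wx-s^2\|x\|^2/2}$ on a convex body. Apply the consequence $v^\top\Sigma v\le\Delta\le d$ of \eqref{eq:main} to $sX$, and let $s\to0$. This gives $\operatorname{Var}\ip wX\le d$, the sharp parameter bound for the entropic barrier \cite{be,chewi}. Our proof combines the Reilly formula method of \cite{km} with the Stein kernel construction of \cite{cfp}.

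\section{Dispersion Test}
The dispersion test (DT) estimates the three quantities in \eqref{eq:scalar} and claims a change when they are incompatible with $\mu=0$. Define
\[
\epsilon=\sqrt{\frac LN}+\eta\log\frac1\eta,\qquad
\psi=\frac{\epsilon d}{N}+\frac{\epsilon d^{3/4}}{\sqrt N}+\epsilon^2\sqrt d .
\]
With absolute constants $C_2,C_3$, the steps are as follows.
\begin{enumerate}
\item Let $M=\lfloor N/4\rfloor$. Average the first $M$ windows to get $\bar X_1$ and the next $M$ to get $\bar X_2$.
\item Split the next $2M$ windows into pairs. Let $Y_j$ be the difference within the $j$th pair divided by $\sqrt2$.
\item Compute
\[
A=\ip{\bar X_1}{\bar X_2},\qquad B=d-\frac1M\sum_{j=1}^M\|Y_j\|^2,\qquad
T=A-\frac1M\sum_{j=1}^M\ip{\bar X_1}{Y_j}\ip{\bar X_2}{Y_j}.
\]
\item Claim a change if
\begin{equation}\label{eq:test}
A\ge C_3\psi,\qquad B\le C_2\epsilon\sqrt d,\qquad T\le C_2\epsilon(A+d/N).
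\end{equation}
Otherwise attribute the windows to chance.
\end{enumerate}
In words, DT claims a change when the mean has moved and no variance is missing, either in total or along the move. A statistic similar to $T$ appears in robust mean testing \cite{chlln}.

\section{Performance Guarantees}
\subsection{Composite Hypothesis Testing}
\begin{theorem}\label{thm:test}
There are absolute constants $c_0,C_2,C_3,C$ such that the following holds whenever $N\le d$ and $\epsilon\le c_0$. For every monitor, the false alarm probability of DT is at most $\alpha$. If $\rho^2\ge C\psi$, its worst case misdetection probability is also at most $\alpha$.
\end{theorem}

The converse is stated in terms of
\[
R(N)=\frac{d\sqrt L}{N^{3/2}}+\frac{d^{3/4}\sqrt L}{N}+\frac{\sqrt d\,L}{N}.
\]

\begin{theorem}\label{thm:converse}
There are absolute constants $C_0,c$ such that, if $C_0L\le N\le d/C_0$, then $(\rho^*)^2\ge cR(N)$ for every $\eta$, including $\eta=0$.
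\end{theorem}

\begin{corollary}\label{cor:rate}
For a large enough absolute constant $C_0$, if $C_0L\le N\le d/C_0$ and $\eta\log(1/\eta)\le\sqrt{L/N}$, then
\[
(\rho^*)^2\asymp R(N),
\]
and DT attains this rate.
\end{corollary}
\begin{IEEEproof}
Here $\epsilon\le2\sqrt{L/N}\le c_0$ and $\psi\le4R(N)$. Apply Theorems~\ref{thm:test} and~\ref{thm:converse}.
\end{IEEEproof}

Each term of $R$ is the largest in one regime: the first when $N\le\sqrt d$, the second when $L\le\sqrt d\le N$, and the third when $L\ge\sqrt d$. As a special case, take $\alpha=0.01$, $\eta=0$ and $1\le\rho^2\le cd$. The required number of windows is then of order
\[
\frac{d^{3/4}}{\rho^2}+\Big(\frac d{\rho^2}\Big)^{2/3},
\]
with a transition at $\rho^2=d^{1/4}$.

\subsection{Transient and Quickest Change Detection}
\begin{corollary}\label{cor:seq}
Let $D$ be an integer with $CL\le D\le d/C$. Assume that $4D\le n_\alpha\le1/\alpha$ and $\eta\log(1/\eta)\le\sqrt{L/D}$.
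\begin{enumerate}
\item If $\rho^2\ge CR(D)$, run DT at level $\alpha^2$ on consecutive disjoint blocks of $\lfloor D/3\rfloor$ windows. The first claim of a change satisfies \eqref{eq:local}, $\mathrm{MD}_D\le\alpha^2$ and $\mathrm{WADD}\le D$.
\item If $\rho^2\le cR(D)$, every alarm time that satisfies \eqref{eq:local} has $\mathrm{MD}_D>1/4$ and $\mathrm{WADD}>D$.
\end{enumerate}
\end{corollary}

Within this range, the optimal delay is therefore of order
\[
L^{1/3}\Big(\frac d{\rho^2}\Big)^{2/3}+\frac{d^{3/4}\sqrt L+\sqrt d\,L}{\rho^2}.
\]
For $L\ge\sqrt d$ the last term dominates. The delay then has the classical form of $L$ divided by an information number, but that number is of order $\rho^2/\sqrt d$ instead of $\rho^2/2$.

\subsection{Monitors That Miss Changed Windows}
The bound of Theorem~\ref{thm:test} contains a term of order at least $\eta^2\sqrt d$ that does not decrease with $N$. Up to logarithms, no test with polynomially many windows avoids it.

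\begin{theorem}\label{thm:floor}
If $\eta>0$ and $\log(Nd)\le cd^{1/3}$, then
\[
\rho^*\ge\frac{c\,\eta\,d^{1/4}}{\log^{3/4}(Nd)}.
\]
If $\alpha=0.01$, $N\ge d$ and $d^{-1/4}\le\eta\le c$, then $\rho^*\le C\eta\log(1/\eta)\,d^{1/4}$.
\end{theorem}

For a small fixed $\eta$, polynomially many windows therefore suffice only if $nI(f_1\|f_0)$ is at least of order $\sqrt d$, up to logarithms. This is also the scale at which a single unselected window reveals the change.

\section{Comparison to Other Detection Schemes}
Fix the level and take $\rho=1$, $\eta=0$. Without selection, the chi-square test uses order $\sqrt d$ windows, which is optimal \cite{ingster}. It has no false alarm guarantee under selection, because a distant halfspace makes it claim a change with probability close to one. IPT accounts for selection, but needs $K$. Estimating $\mu$ by the methods of \cite{ktz,lmz} does not need $K$, but their guarantee uses $d^{O(\sqrt d)}$ windows and assumes that alarms are not rare.

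DT needs order $d^{3/4}$ windows and has neither requirement. This is less than the order $d$ needed to decide whether any selection took place \cite{dns}. The reason is that only selections strong enough to explain the observed shift have to be ruled out.

\section{Complexity}
DT makes one pass over the data. It stores $\bar X_1$, $\bar X_2$, one unpaired window and a few scalars. It uses $O(d)$ registers and $O(d)$ arithmetic operations per window, and it computes no projection or covariance matrix.

\section{Conclusion}
Gaussian outliers selected by a convex monitor pay for their bias with lost variance, at the rate given by \eqref{eq:main}. In the range of Corollary~\ref{cor:rate}, checking this one relation is optimal among all tests up to a constant factor.

Several cases remain open. The constants in the rates are not optimized, the matching converse requires $N\le d/C_0$, and Theorem~\ref{thm:floor} has a logarithmic gap. The sequential converse uses \eqref{eq:local} and is not claimed under an average run length constraint alone. Finite alphabets need a further idea, since convex sets can exploit the lattice of types.

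\appendices
\section{Inequalities}
We use the following known results.

\begin{theorem*}[Reilly formula \cite{km}]
Let $K$ be a bounded convex body with smooth boundary, let $E$ denote expectation under $\nu_{0,K}$, and put $\mathcal Lf=\tr\nabla^2f-\ip{x}{\nabla f}$. For smooth $g$ with $Eg=0$, the equation $-\mathcal Lf=g$ has a smooth solution with zero normal derivative on $\partial K$. It satisfies $E(gh)=E\ip{\nabla f}{\nabla h}$ for smooth $h$, and
\[
Eg^2\ge E\|\nabla^2f\|_\HS^2+E\|\nabla f\|^2 .
\]
\end{theorem*}

\begin{theorem*}[Concentration \cite{caffarelli,adamczak}]
Let $V$ consist of independent samples from $\nu_{\mu,K}$. Every $1$-Lipschitz $F$ satisfies $P(|F(V)-EF(V)|\ge s)\le2e^{-s^2/2}$. For any centered vector $W$ with this concentration property, any matrix $H$ and any $s\ge1$,
\[
|W^\top HW-EW^\top HW|\le C\big(\|H\|_\HS\sqrt s+\|H\|_{\rm op}\,s\big)
\]
with probability at least $1-2e^{-s}$.
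\end{theorem*}

We also use the tail bound $P(\chi^2_d\le d-2\sqrt{ds})\le e^{-s}$ and the bound $\mathrm{TV}(P,Q)^2\le\chi^2(P\|Q)$. For an event $\mathcal E$, data processing and the Cauchy--Schwarz inequality give
\begin{align}
Q(\mathcal E)&\ge\tfrac14e^{-2I(P\|Q)}\quad\text{if }P(\mathcal E)\ge\tfrac12,\label{eq:kl}\\
Q(\mathcal E)&\ge P(\mathcal E)^2/\big(1+\chi^2(P\|Q)\big).\label{eq:chi}
\end{align}

\section{Proofs of Theorems}
Auxiliary notation is local to each subsection.

\subsection{Proof of Theorem \ref{thm:ineq}}
Translate so that $\mu=0$ and $v=m$. Assume first that $K$ is bounded and smooth. For $w\in\R^d$, let $f_w$ solve $-\mathcal Lf_w=\ip w{x-m}$ with zero normal derivative. Then
\begin{equation}\label{eq:weak}
E\big(h\,\ip w{X-m}\big)=E\ip{\nabla h}{\nabla f_w}.
\end{equation}
Linear functions $h$ give $E\nabla f_w=\Sigma w$. The Reilly formula gives
\[
E\|\nabla^2f_w\|_\HS^2+E\|\nabla f_w\|^2\le w^\top\Sigma w.
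\]
By Jensen's inequality $E\|\nabla f_w\|^2\ge\|\Sigma w\|^2$. Hence
\begin{equation}\label{eq:two}
E\|\nabla f_w\|^2\le w^\top\Sigma w,\qquad E\|\nabla^2f_w\|_\HS^2\le w^\top(\Sigma-\Sigma^2)w .
\end{equation}
The second bound implies $\Sigma\preceq I$.

Let $\tau(x)$ be the matrix whose $i$th row is $\nabla f_{e_i}(x)$. Then $E\tau=\Sigma$ and $E\|\tau\|_\HS^2\le\tr\Sigma$, so
\begin{equation}\label{eq:stein}
E\|I-\tau\|_\HS^2\le d-2\tr\Sigma+\tr\Sigma=\Delta .
\end{equation}
Apply \eqref{eq:weak} with the vector $e_i$ and the function $h=\partial_if_w$, and sum over $i$. This gives $E\ip{X-m}{\nabla f_w}=E\ip\tau{\nabla^2f_w}_\HS$. Since $E\mathcal Lf_w=0$,
\[
m^\top\Sigma w=E\ip m{\nabla f_w}=E\tr\nabla^2f_w-E\ip{X-m}{\nabla f_w}=E\ip{I-\tau}{\nabla^2f_w}_\HS .
\]
The Cauchy--Schwarz inequality, \eqref{eq:two} and \eqref{eq:stein} now yield
\[
(m^\top\Sigma w)^2\le\Delta\,w^\top(\Sigma-\Sigma^2)w .
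\]
The interior of a general monitor is an increasing union of smooth bounded convex bodies. The moments converge along such a sequence, so this inequality and $\Sigma\preceq I$ persist. Replacing $w$ by $\Sigma^{-1}w$ proves \eqref{eq:main}.

If $\Delta=0$, then $v=0$ and \eqref{eq:scalar} is trivial. Otherwise $\Sigma\preceq(I+vv^\top/\Delta)^{-1}$. Thus $v^\top\Sigma v\le\|v\|^2\Delta/(\|v\|^2+\Delta)$, which is \eqref{eq:scalar}.

Sharpness comes from the following monitors, which we use again in the converse.

\begin{lemma}\label{lem:spindle}
Let $1\le k<d$ and $\lambda,s_0>0$, and let $b\in\R$ satisfy $|b|+\lambda s_0\le\sqrt{k\lambda}$. Put $h(s)=\exp((bs-\lambda s^2/2)/k)$. For $\iota>0$ the set
\[
K_\iota=\big\{x:\ |x_1-b|\le s_0,\ \|(x_2,\dots,x_{k+1})\|\le\iota\,h(x_1-b)\big\}
\]
is a monitor. Under $\nu_{0,K_\iota}$, the last $d-k-1$ coordinates are standard normal and independent of the others. As $\iota\to0$, coordinates $2,\dots,k+1$ tend to zero, and $x_1$ converges in law to $\cN(b,1/(1+\lambda))$ conditioned on $|x_1-b|\le s_0$.
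\end{lemma}
\begin{IEEEproof}
On $[-s_0,s_0]$ we have $h''=h\cdot((b-\lambda s)^2-k\lambda)/k^2\le0$, so $K_\iota$ is convex. On this interval, the density of $s=x_1-b$ is proportional to
\[
e^{-(b+s)^2/2}\,\iota^{-k}P\big(\chi_k^2\le\iota^2h(s)^2\big).
\]
This converges uniformly to a multiple of $e^{-(b+s)^2/2}h(s)^k$, which is a multiple of $e^{-(1+\lambda)s^2/2}$.
\end{IEEEproof}

Fix $\lambda>0$ and $0<\beta<1$. Take $d=k+1$, $b=\beta\sqrt{k\lambda}$ and $s_0=(1-\beta)\sqrt{k/\lambda}$. By symmetry $\Sigma$ is diagonal. Let $\iota\to0$ and then $k\to\infty$. We get $v_1^2/k\to\beta^2\lambda$, $\Delta/k\to1$ and $(\Sigma^{-1}-I)_{11}\to\lambda$. The ratio of the $(1,1)$ entries in \eqref{eq:main} therefore tends to $\beta^2$, which is arbitrarily close to one.

\subsection{Proof of Theorem \ref{thm:test}}
Let the windows have law $\nu_{\mu,K}$. Put $r=\|m\|^2$, $t=m^\top(I-\Sigma)m$ and $u=d/N\ge1$. Note that $L\le N\le d$ and $\psi=\epsilon u+\epsilon(u\sqrt d)^{1/2}+\epsilon^2\sqrt d$.

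\emph{Estimation errors.} We claim that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:errors}
|A-r|\le C_1\epsilon(r+u),\qquad|T-t|\le C_1\epsilon(r+u),\qquad|B-\Delta|\le C_1\epsilon\sqrt d
\end{equation}
for an absolute constant $C_1$. The vectors $\xi_i=\sqrt M(\bar X_i-m)$ and $Y_j$ are independent and centered, with covariance $\Sigma\preceq I$. Jointly they are a $1$-Lipschitz image of the sample, so the concentration theorem applies. We use it a bounded number of times, each with failure probability a small constant multiple of $\alpha$.

For $H=I$ and $H=I-\Sigma$,
\begin{align*}
|\bar X_1^\top H\bar X_2-m^\top Hm|&\le\frac{|m^\top H(\xi_1+\xi_2)|}{\sqrt M}+\frac{|\xi_1^\top H\xi_2|}M\\
&\le C\Big(\sqrt{\frac{rL}N}+\frac{\sqrt{dL}}N\Big)\le C\epsilon(r+u).
\end{align*}
Also $\|\xi_i\|^2\le Cd$, so $\|\bar X_i\|^2\le C(r+u)$.

Let $S=M^{-1}\sum_jY_jY_j^\top$. As a quadratic form in $(Y_1,\dots,Y_M)$, the statistic $\tr S$ has Hilbert--Schmidt norm $\sqrt{d/M}$ and operator norm $1/M$. This gives the bound on $B$. Given $\bar X_1$ and $\bar X_2$, the form $\bar X_1^\top S\bar X_2$ has norms at most $\|\bar X_1\|\|\bar X_2\|/\sqrt M$ and $\|\bar X_1\|\|\bar X_2\|/M$. Thus $|\bar X_1^\top(S-\Sigma)\bar X_2|\le C\epsilon(r+u)$. Since $T=\bar X_1^\top(I-S)\bar X_2$, the claim follows.

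From now on assume \eqref{eq:errors} and $C_1c_0\le1/2$. Then $(r+u)/2\le A+u\le2(r+u)$.

\emph{Under $\mathbf H_1$.} Suppose that $g$ has mean zero under $\gamma_\mu$ and $\gamma_\mu(|g|>as)\le2e^{-s}$ for all $s>0$. Then
\[
\Big|\int g\,d\nu_{\mu,K}\Big|\le\frac43\int_{K^c}|g|\,d\gamma_\mu\le\frac{4a}3\int_0^\infty\min\{\eta,2e^{-s}\}\,ds\le Ca\epsilon .
\]
Apply this to $\ip w{x-\mu}$ and $\ip w{x-\mu}^2-1$ for unit vectors $w$, with $a=C$. Apply it also to $\|x-\mu\|^2-d$, with $a=C\sqrt d$. We obtain
\[
\|m-\mu\|\le C\epsilon,\qquad t\le C\epsilon r,\qquad\Delta\le C\epsilon\sqrt d .
\]
Hence the last two conditions of \eqref{eq:test} hold for an absolute constant $C_2$, which we now fix. Moreover $A\ge r/2-C_1\psi$ and $\epsilon^2\le\psi$. For any fixed $C_3$, the first condition therefore holds once $\rho^2\ge C\psi$ with $C$ large enough.

\emph{Under $\mathbf H_0$.} Suppose that the last two conditions of \eqref{eq:test} hold. Then $\Delta\le C\epsilon\sqrt d$ and $t\le C\epsilon(r+u)$. By \eqref{eq:scalar},
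\[
r^2\le t(r+\Delta)\le C\epsilon(r+u)(r+\epsilon\sqrt d).
\]
For small $c_0$, the term $C\epsilon r^2$ can be absorbed on the left. This leaves
\[
r^2\le Cr(\epsilon u+\epsilon^2\sqrt d)+C\epsilon^2u\sqrt d\le C(r\psi+\psi^2).
\]
Thus $r\le C\psi$ and $A\le C\psi$, where $C$ does not depend on $C_3$. Choosing $C_3$ larger makes the first condition fail.

\subsection{Proof of Theorem \ref{thm:converse}}
We fix a small constant $c_2$ and then take $C_0$ large in terms of it. In particular $N$ and $d$ are large. Let $\rho^2$ be $c_2$ times the largest term of $R(N)$, so that $\rho^2N\ge c_2\sqrt d\,L$. Suppose that a test has misdetection probability at most $1/4$, and let $\mathcal E$ be the event that it claims a change. We find a monitor for which its false alarm probability exceeds $\alpha$.

\emph{Step 1: parameters.} Set
\[
k=\Big\lfloor\frac1{20}\sqrt{\frac{dL}N}\Big\rfloor\ge\frac1{40}\sqrt{\frac{dL}N},\qquad\lambda=\frac{16\rho^2}k,\qquad\delta=\frac\lambda{1+\lambda},\qquad s_0=\frac{2\rho}\lambda .
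\]
Lemma~\ref{lem:spindle} applies for every $|b|\le2\rho$. With $c_3=640c_2$, there are three cases.
\begin{enumerate}
\item[(a)] If $N\le\sqrt d$, then $\rho^2N/d=c_2\sqrt{L/N}$ and $k/\delta\ge k\ge\max\{d^{1/4},\sqrt{C_0}\,L\}/40$.
\item[(b)] If $L\le\sqrt d<N$, then $\rho^2N/d=c_2\sqrt L/d^{1/4}$ and $\delta\le\lambda\le c_3d^{1/4}/\sqrt N$. Hence $k/\delta\ge\max\{d^{1/4},L\}/(40c_3)$.
\item[(c)] If $L>\sqrt d$, then $\delta\le\lambda\le c_3\sqrt{L/N}$ and $k/\lambda\ge\sqrt d/(40c_3)$.
\end{enumerate}
In cases (a) and (b) it follows that
\begin{equation}\label{eq:param}
\frac{\delta\rho^2N}d\le c_2\sqrt{\frac LN},\qquad\delta^2NL\le d,\qquad2Ne^{-k/(8\delta)}+2e^{-\rho^2N/2}\le\alpha^2 .
\end{equation}

Let $\theta$ be uniform on the unit sphere. Consider samples $X_i=a_i\theta+Z_i$, where the $Z_i$ are independent standard normal vectors in $\theta^\perp$, and $a=(a_1,\dots,a_N)$ is independent of $\theta$ and the $Z_i$. We use three laws for $a$.
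\begin{itemize}
\item Under $P_1$, the $a_i$ are independent $\cN(\rho,1)$. This is a mixture of alternatives with $K=\R^d$, so $P_1(\mathcal E)\ge3/4$.
\item Under $Q$, the $a_i$ are independent $\cN(b,1-\delta)$ given $b$. We draw $b\sim\cN(\rho,\delta/N)$ in cases (a) and (b), and put $b=\rho$ in case (c).
\item The law $\tilde Q$ is $Q$ conditioned on $\mathcal G=\{|b|\le2\rho,\ \max_i|a_i-b|\le s_0\}$.
\end{itemize}
Steps 2 and 3 show that
\begin{equation}\label{eq:goal}
\tilde Q(\mathcal E)\ge\alpha^{0.01}/5 .
\end{equation}

\emph{Step 2: case (c).} For $0\le x\le1/2$ we have $I(\cN(0,1)\|\cN(0,1-x))\le x^2$. Thus $I(P_1\|Q)\le N\delta^2\le c_3^2L$, even when $a$ and $\theta$ are observed. Since $s_0^2=k/(4\lambda)$, we have $P_1(\mathcal G^c)\le2Ne^{-k/(8\lambda)}\le1/4$. Let $P'=P_1(\cdot\mid\mathcal G)$. Then $P'(\mathcal E)\ge1/2$, and the chain rule gives
\[
I(P'\|\tilde Q)\le I(P_1\|Q)/P_1(\mathcal G)\le L/200.
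\]
Now \eqref{eq:kl} gives \eqref{eq:goal}.

\emph{Step 3: cases (a) and (b).} Multiply the $N\times d$ data matrix on the left by an orthogonal matrix whose first row is $(1,\dots,1)/\sqrt N$. Call the new first row $y$, and put $a_*=\ip y\theta$. Under both $P_1$ and $Q$ we have $a_*\sim\cN(\rho\sqrt N,1)$, so $(\theta,y)$ has the same law under both. Given $(\theta,y)$, the other $N-1$ rows are independent. Their law is $\cN(0,I)$ under $P_1$ and $\cN(0,I-\delta\theta\theta^\top)$ under $Q$.

Reveal $a_*$ to the test, and condition on $(y,a_*)$. By rotation invariance,
\[
\theta=\beta\frac y{\|y\|}+\sqrt{1-\beta^2}\,w,\qquad\beta=\frac{a_*}{\|y\|},
\]
where $w$ is uniform on the unit sphere of $y^\perp$. The event $\mathcal B=\{\beta^2\le8\rho^2N/d\}$ has probability at least $0.99$, since it holds when $|a_*|\le2\rho\sqrt N$ and $\|y\|^2\ge d/2$. On $\mathcal B$, \eqref{eq:param} gives $\delta\beta^2\le8c_2\sqrt{L/N}\le1/2$.

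Let $z\in\R^{N-1}$ collect the components of the other rows along $y/\|y\|$, and let $U$ collect their projections on $y^\perp$. Under $P_1$, both are standard normal and they are independent. Under $Q$, $z\sim\cN(0,(1-\delta\beta^2)I)$ independently of $w$. Given $(z,w)$, row $j$ of $U$ is standard normal orthogonally to $w$, and its component along $w$ is $\cN(-\kappa z_j,1-\omega)$. Here
\[
\kappa=\frac{\delta\beta\sqrt{1-\beta^2}}{1-\delta\beta^2},\qquad1-\omega=\frac{1-\delta}{1-\delta\beta^2}\in(0,1].
\]
Let $w'$ be an independent copy of $w$ and put $\zeta=\ip w{w'}$. For each row, integrate in the plane of $w,w'$, using the axes $w\pm w'$. This Gaussian integral gives
\[
1+\chi^2(Q_{U|z}\|P_{1,U})=E\Big[(1-\omega^2\zeta^2)^{-\frac{N-1}2}\exp\frac{\kappa^2\|z\|^2\zeta}{1+\omega\zeta}\Big]
\le E\Big[(1-\zeta^2)^{-\frac{N-1}2}e^{\kappa^2\|z\|^2\zeta}\Big].
\]
The density of $\zeta$ is proportional to $(1-\zeta^2)^{(d-4)/2}$. Multiplying it by $(1-\zeta^2)^{-(N-1)/2}$ gives the density of one coordinate $\zeta'$ of a uniform unit vector in $\R^{d-N}$, times a constant that is at most $e^{CN/d}$. Also $Ee^{s\zeta'}\le e^{s^2/(2(d-N))}$. Therefore
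\[
1+\chi^2(Q_{U|z}\|P_{1,U})\le\exp\big(C(N+\kappa^4\|z\|^4)/d\big).
\]
Under $P_1$ we have $\|z\|^2\le2N$ with probability at least $0.99$. On this event and $\mathcal B$, \eqref{eq:param} gives
\[
\frac{\kappa^4\|z\|^4}d\le C(\delta\beta^2)^2N\cdot\frac{\delta^2N}d\le Cc_2^2\,\frac{\delta^2NL}d\le Cc_2^2 .
\]
The two conditional laws of $U$ are then within $0.1$ in total variation.

Define a law $P'$ for $(y,a_*,z,U)$ that follows $Q$, except that on $\mathcal B$ it draws $z$ from $\cN(0,I)$. We have shown that $\mathrm{TV}(P_1,P')\le0.12$, so $P'(\mathcal E)\ge1/2$. Moreover
\[
I(P'\|Q)\le N\big(8c_2\sqrt{L/N}\big)^2\le L/200.
\]
Hence $Q(\mathcal E)\ge\alpha^{0.01}/4$ by \eqref{eq:kl}. Finally $s_0^2/(1-\delta)=k/(4\delta)$, so \eqref{eq:param} gives $Q(\mathcal G^c)\le\alpha^2$. This proves \eqref{eq:goal}.

\emph{Step 4: passing to outliers.} Draw $b$ as under $\tilde Q$, rotate the monitor $K_\iota$ of Lemma~\ref{lem:spindle} uniformly at random, and draw $N$ outliers from it. Call their law $P_{0,\iota}$. Both $P_{0,\iota}$ and $\tilde Q$ are rotation invariant. They therefore share the conditional law of the sample given its $N\times N$ Gram matrix.

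Let $W_p$ be an $N\times N$ standard Wishart matrix with $p$ degrees of freedom. Under $\tilde Q$, the Gram matrix is $W_{d-1}+aa^\top$ with independent summands. Under $P_{0,\iota}$, it is $W_{d-1-k}$ plus an independent matrix that converges in law to the same $aa^\top$. Since $d-1-k\ge N$, the matrix $W_{d-1-k}$ has a density. Convolution with a density turns weak convergence into convergence in total variation. Thus $P_{0,\iota}$ converges in total variation to the rotation invariant law $P_0$ with Gram matrix $W_{d-1-k}+aa^\top$.

Put $x_i=(d-i)/2$. Data processing and the Wishart density give
\[
1+\chi^2(\tilde Q\|P_0)\le1+\chi^2(W_{d-1}\|W_{d-1-k})=\prod_{i=1}^N\frac{\Gamma(x_i+k/2)\,\Gamma(x_i-k/2)}{\Gamma(x_i)^2}.
\]
We have $x_i-k/2\ge d/4$ and $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. So the product is at most $e^{2Nk^2/d}\le e^{L/200}$. By \eqref{eq:chi} and \eqref{eq:goal},
\[
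P_0(\mathcal E)\ge\alpha^{0.025}/25>\alpha,
\]
because $\alpha\le0.01$. Hence $P_{0,\iota}(\mathcal E)>\alpha$ for small $\iota$, and some monitor in this mixture violates the false alarm constraint.

\subsection{Proof of Corollary \ref{cor:seq}}
Let $M=\lfloor D/3\rfloor$. By Theorem~\ref{thm:test}, the test on a block that is entirely pre-change or entirely post-change errs with probability at most $\alpha^2$. An interval of length $n_\alpha$ contains at most $1/\alpha$ block ends, which gives \eqref{eq:local}. The first entirely post-change block ends within $2M$ windows of the change. The post-change blocks are independent of each other and of the past. Hence $\mathrm{MD}_D\le\alpha^2$ and $\mathrm{WADD}\le M+M/(1-\alpha^2)\le D$.

For the converse, take $t_1=1$. By \eqref{eq:local}, the events $\{t_a\le D\}$ and $\{t_a\le4D\}$ are tests of level $\alpha$. Since $R(4D)\ge R(D)/8$, Theorem~\ref{thm:converse} shows that each has worst case misdetection probability above $1/4$. The first gives $\mathrm{MD}_D>1/4$, and the second gives $\mathrm{WADD}>D$.

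\subsection{Proof of Theorem \ref{thm:floor}}
For the upper bound, apply Theorem~\ref{thm:test} to $d$ of the windows. Then $d^{-1/4}\le\epsilon\le C\eta\log(1/\eta)$ and $\psi\le3\epsilon^2\sqrt d$.

For the lower bound, we construct two randomized selection rules with nearly the same output law. We then imitate each of them by a random monitor. The monitors are a variant of Nazarov's random polytopes \cite{nazarov}, written with the Poisson representation familiar from max-stable processes \cite{ksh}.

Let $J=C'\log(Nd)$ and $a=\eta/C'$ for a large absolute constant $C'$. By hypothesis we may assume $J^3\le d/9$. Put
\[
\omega=\sqrt{J^3/d},\qquad b=\sqrt{1/\omega-2},\qquad\lambda=2J/d,\qquad\rho=ab/6 .
\]
Then $\rho\ge c\eta d^{1/4}/\log^{3/4}(Nd)$. Choose coordinates in which the post-change law is $\pi_1=\cN(0,I)$ and the pre-change law is $\pi_0=\cN(-\rho e_1,I)$. Write $t=x_1$ and $s=(\|x\|^2-d)/\sqrt{Jd}$, and define
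\begin{gather*}
\ell_1=at^2/12,\qquad\ell_0=a(t-b)^2/12,\\
\Lambda_j(x)=\big(ae^{\max\{s,-1\}+t^2/4}+\ell_j\big)\,e^{\omega\min\{s+1,0\}},\qquad j=0,1 .
\end{gather*}
Let $p_j=e^{-\Lambda_j}\pi_j/Z_j$, where $Z_j$ is the normalizing constant.

\emph{Step 1: $G_j=\log\Lambda_j-\lambda\|x\|^2/2$ is convex.} Put $F=ae^{s+t^2/4}$ and $H_j(t,s)=\log(F+\ell_j)-\omega s$. Up to an additive constant, $G_j=H_j(t,\max\{s,-1\})$. It therefore suffices to show that, on $s\ge-1$, the function $H_j$ is jointly convex and nondecreasing in $s$.

For positive functions along a line, $(f+g)(\log(f+g))''\ge f(\log f)''+g(\log g)''$. Along a line in the $(t,s)$ plane with $t$-velocity $\dot t$, this gives
\[
(F+\ell_j)H_j''\ge(F/2-a/6)\,\dot t^2\ge0,
\]
since $F\ge a/e$. Zeros of $\ell_j$ are covered by continuity. Also $\ell_j/F\le(e/6)(t^2+b^2)e^{-t^2/4}\le1+b^2$. Hence $\partial_sH_j\ge1/(2+b^2)-\omega=0$.

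\emph{Step 2: $\mathrm{TV}(p_0,p_1)\le0.01$.} A Gaussian integral gives $\int\Lambda_1\,d\pi_1\le Ca$, so $Z_1\ge1-Ca$. Relative to $\pi_1$, the laws $p_1$ and $p_0$ have densities proportional to
\[
w_1=e^{-\Lambda_1},\qquad w_0=\exp(ab^2/12-\rho t-\Lambda_0).
\]
These agree on $s\ge-1$, because $\ell_0-\ell_1=ab^2/12-\rho t$. On $s<-1$ we have $\Lambda_0\ge e^{\omega(s+1)}(ab^2/12-\rho t)$, and so
\[
\log w_0\le\omega|s|\,\big|ab^2/12-\rho t\big|\le a(1+s^2+t^2).
\]
We also have $\pi_1(s\le-y)\le e^{-Jy^2/4}$ for $y>0$. The Cauchy--Schwarz inequality now gives $\int|w_0-w_1|\,d\pi_1\le Ce^{-J/10}$, which proves the claim. Since $b^2\le\sqrt d$, it also gives
\[
Z_0=e^{-\rho^2/2-ab^2/12}\int w_0\,d\pi_1\ge e^{-d/32}.
\]

\emph{Step 3: random monitors.} Fix $j$ and drop it from the notation. Take a Poisson process of points $(g,h)\in\R^d\times\R$ with intensity $\cN(0,\lambda I)(dg)\,e^h\,dh$, and set
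\[
K=\{x:\ \ip gx+G(x)\le h\ \text{ for all points }(g,h)\}.
\]
By Step 1, $K$ is closed and convex. A point $x$ lies in $K$ exactly when the process avoids $A_x=\{h<\ip gx+G(x)\}$. This set has intensity $\Lambda(x)$. Bounding a minimum by a geometric mean shows that $A_x\cap A_{x'}$ has intensity at most
\[
\sqrt{\Lambda(x)\Lambda(x')}\,e^{-\lambda\|x-x'\|^2/8}.
\]

Draw $N$ samples from $\pi(\cdot\mid K)$, using $\R^d$ in place of $K$ if $\pi(K)=0$. For points $x^1,\dots,x^N$, let $\mathcal A$ be the event that all of them lie in $K$. By Fubini's theorem and Jensen's inequality, the density of the sample relative to $\pi^N$ is almost everywhere at least
\begin{equation}\label{eq:mix}
P(\mathcal A)\,E\big(\pi(K)^{-N}\mid\mathcal A\big)\ge\prod_{i=1}^Ne^{-\Lambda(x^i)}\cdot\big(E(\pi(K)\mid\mathcal A)\big)^{-N}.
\end{equation}
Here $E(\pi(K)\mid\mathcal A)=\int e^{-\Lambda(x)+V(x)}\,d\pi(x)$, where $V(x)\le\Lambda(x)$ is the intensity of $A_x\cap\bigcup_iA_{x^i}$.

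Suppose that $\Lambda(x^i)\le d$ for all $i$. Under $p^N$ this fails with probability at most $Ne^{-d}/Z\le0.01$. The points within distance $\sqrt{d/2}$ of some $x^i$ have $\pi$-measure at most $Ne^{-d/16}$. At every other point,
\[
V(x)\le N\sqrt{d\Lambda(x)}\,e^{-J/8}.
\]
This is at most $Nde^{-J/8}$ if $\Lambda(x)\le d$, and at most $\Lambda(x)/2$ otherwise. Therefore
\[
E(\pi(K)\mid\mathcal A)\le Z\exp\big(Nde^{-J/8}\big)+e^{-d/2}+Ne^{-d/16}\le Z(1+0.01/N).
\]
By \eqref{eq:mix}, the law of the sample is within $0.02$ of $p^N$ in total variation.

\emph{Step 4: conclusion.} For $j=1$, Markov's inequality gives $P(\pi_1(K^c)>\eta)\le(1-Z_1)/\eta\le0.01$. Replace $K$ by $\R^d$ on this event. We now have a mixture of laws from $\mathbf H_1$ and a mixture of laws from $\mathbf H_0$ that are within $0.06$ in total variation. Hence no test has both level $\alpha$ and power $3/4$ at this value of $\rho$.

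\end{document}
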